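# The Column and Row 𝒲-Properties; A Counting Proof of Unique Solvability in Extended Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sznajder and Gowda showed that square matrices $M_0,\dots,M_k$ have the column (row) $\mathscr W$-property exactly when all the associated extended horizontal (vertical) linear complementarity problems are uniquely solvable. We derive both characterizations from one lemma, in which existence follows because an injective map of a finite set into itself is onto. Apart from this, the proofs need only basic linear algebra. They use no topology, optimization, or pivoting, and they need no nondegeneracy assumption.

## 1. INTRODUCTION

The linear complementarity problem (LCP) asks for a vector $x$ with $x\wedge(Mx+q)=0$, where $\wedge$ is the componentwise minimum. It has exactly one solution for every $q$ if and only if $M$ is a **P**-matrix, that is, has positive principal minors [13, 4]. This paper concerns the extension of that fact to a list

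$$\mathscr M=(M_0,M_1,\dots,M_k),\qquad M_j\in R^{n\times n},\quad k\ge 1. \tag{1}$$

For $\sigma\in\{0,\dots,k\}^n$, let $R_\sigma$ be the matrix whose $i$th column is the $i$th column of $M_{\sigma_i}$. These matrices are the *column representatives* of $\mathscr M$.

**DEFINITION 1** [17]. The list $\mathscr M$ has the *column $\mathscr W$-property* if the numbers $\det R_\sigma$ are all positive or all negative. It has the *row $\mathscr W$-property* if $(M_0^T,\dots,M_k^T)$ has the column $\mathscr W$-property.

Two problems are attached to $\mathscr M$. The data of the *extended horizontal LCP* are $q\in R^n$ and positive vectors $d_1,\dots,d_{k-1}\in R^n$ (none if $k=1$). Its unknowns $x_0,\dots,x_k\in R^n$ must satisfy

$$M_0x_0=q+\sum_{j=1}^kM_jx_j,\qquad x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j<k). \tag{2}$$

The data of the *extended vertical LCP* are $b_0,\dots,b_k\in R^n$. Its unknown $x\in R^n$ must satisfy

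$$(M_0x+b_0)\wedge(M_1x+b_1)\wedge\dots\wedge(M_kx+b_k)=0. \tag{3}$$

Theorems 2 and 3 of Sznajder and Gowda [17] characterize the column and row properties by unique solvability, for all data, of (2) and (3) respectively. The difficult parts are quoted there from two separate sources: Kaneko [8, Theorem A.1] for (2), and the degree-theoretic paper [6, Theorem 17] for (3). Recent work on (2) quotes the characterization [10] or obtains existence results through degree theory [18].

Other existence proofs are known in special cases. For (3) with $M_0=I$ and $b_0=0$, there is the pivoting method of Cottle and Dantzig [3]; see also [7]. For the standard LCP, one can use quadratic programming [4, Section 3.3] or the finiteness of Murty's pivoting rule, of which Rohn [12] gave a short proof. One can also appeal to the general theory of piecewise affine maps; see [11].

We replace these arguments by a count. Choose one of the $k+1$ affine functions in each row of (3), and find the point where the chosen functions vanish. Then record the rank of each chosen function within its row at that point. Different choices produce different rank vectors, and there are as many choices as rank vectors. Hence some choice ranks lowest in every row, and its point solves (3). The same lemma applies to (2) once $x_{j+1}$ is replaced by $x_{j+1}+\dots+x_k$ in the complementarity conditions.

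The count has two close predecessors. The first is the theory of unique sink orientations, which began with Stickney and Watson [15]. Our rank vector corresponds to the outmap of Szabó and Welzl [16] and to the refined index of Gärtner, Morris, and Rüst [5, Theorem 2.14]. Both are known to be bijective for such orientations, and for a nondegenerate standard LCP our argument is implicit in this theory.

The second is the work of Steiger and Zhao [14], who deduce existence from uniqueness by the pigeonhole principle for generalized ham-sandwich cuts in weak general position. That strategy is theirs; the link between such cuts and LCPs is developed in [1]. The authors of [2] question the inductive uniqueness argument in [14] and give two other proofs, both relying on results obtained from Brouwer's theorem.

Our contribution is to make the count a complete proof of both theorems of [17]. Injectivity comes directly from monotonicity of order statistics, even with ties, so there is no orientation to construct, no induction on dimension, and no perturbation of the data. Section 2 contains two elementary facts, Section 3 the counting lemma, and Section 4 the two theorems. No result from the literature cited above is used in the proofs.

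## 2. PRELIMINARIES

We write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$ componentwise, so that $v=v^+-v^-$. The sign of a number is $-1$, $0$, or $1$. We call $(X_0,\dots,X_k)$ a *system of weights* if the $X_j$ are nonnegative diagonal $n\times n$ matrices whose sum has positive diagonal.

**1.** Since the determinant is linear in each column, diagonal matrices $X_j$ satisfy

$$\det\sum_{j=0}^kM_jX_j=\sum_\sigma\Big(\prod_{i=1}^n(X_{\sigma_i})_{ii}\Big)\det R_\sigma. \tag{4}$$

**2.** Put $d_0=0$, $z_0=-x_0$, and $z_j=x_j$ for $j\ge1$. Then (2) becomes

$$q+\sum_{j=0}^kM_jz_j=0, \tag{5}$$

$$(d_j-z_j)\wedge z_{j+1}=0\qquad(0\le j<k). \tag{6}$$

With $s_j=z_j+\dots+z_k$, the system (6) is equivalent to

$$(d_j-z_j)\wedge s_{j+1}=0\qquad(0\le j<k). \tag{7}$$

To see this, assume that one of the two systems holds and work in a single coordinate. We argue downward from $z_k=s_k$. If $z_{j+1}$ and $s_{j+1}$ have the same sign, then the $j$th conditions of (6) and (7) are equivalent, so both hold. For $j\ge1$, the condition in (7) gives either $s_{j+1}=0$, or else $s_{j+1}>0$ and $z_j=d_j>0$. In both cases $z_j$ and $s_j=z_j+s_{j+1}$ have the same sign, and the induction continues.

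## 3. A COUNTING LEMMA

**LEMMA 2.** *For $i=1,\dots,N$, let $f_{ij}(x)=a_{ij}^Tx+\beta_{ij}$, $j=0,\dots,m_i$, be a list of affine functions on $R^N$, where $m_i\ge0$. Assume:*

(S) *For each $u\ne0$ there is an $i$ such that $a_{i0}^Tu,\dots,a_{im_i}^Tu$ are all positive or all negative.*

*Then the system $\min_jf_{ij}(x)=0$, $i=1,\dots,N$, has exactly one solution.*

*Proof.* At a point $x$, sort the $i$th list by increasing value, breaking ties by the index $j$. Number the positions $0,\dots,m_i$, and let $g_{il}(x)$ be the value in position $l$. Put $\Sigma=\prod_i\{0,\dots,m_i\}$. For every $r\in\Sigma$,

$$\text{at most one }x\text{ satisfies }g_{1r_1}(x)=\dots=g_{Nr_N}(x)=0. \tag{8}$$

Indeed, in passing from one point to another, (S) provides a list whose values all strictly increase or all strictly decrease. The value in each position of that sorted list then does the same.

Let $\sigma\in\Sigma$. By (S), the square matrix with rows $a_{i\sigma_i}^T$ has trivial kernel, so $f_{1\sigma_1},\dots,f_{N\sigma_N}$ have a unique common zero $x^\sigma$. Define $\rho:\Sigma\to\Sigma$ by letting $\rho(\sigma)_i$ be the position of $f_{i\sigma_i}$ in the $i$th list sorted at $x^\sigma$. Thus $x^\sigma$ satisfies the equations in (8) for $r=\rho(\sigma)$.

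If $\rho(\sigma)=\rho(\tau)$, then $x^\sigma=x^\tau$ by (8). The indices $\sigma_i$ and $\tau_i$ therefore occupy the same position in the same sorted list, so $\sigma=\tau$. Hence $\rho$ is injective, and since $\Sigma$ is finite, $\rho(\sigma)=(0,\dots,0)$ for some $\sigma$. As $g_{i0}=\min_jf_{ij}$, the point $x^\sigma$ is a solution. It is the only one by (8). ■

**EXAMPLE 3.** Take the lists $(x_1,\ x_1-x_2-1)$ and $(x_2,\ x_1+x_2-1)$, which describe a degenerate LCP with a **P**-matrix.

| $\sigma$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x^\sigma$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,0)$ |
| $\rho(\sigma)$ | $(1,1)$ | $(1,0)$ | $(0,0)$ | $(0,1)$ |

Two choices lead to the solution $(1,0)$, but their rank vectors differ.

## 4. THE COLUMN AND ROW 𝒲-PROPERTIES

In each theorem below, (a)–(d) are the conditions of [17]. We add (e) because the converse uses only that much.

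**THEOREM 4.** *These conditions on the list* (1) *are equivalent:*

(a) *The column $\mathscr W$-property holds.*

(b) *$\sum_jM_jX_j$ is nonsingular for every system of weights.*

(c) *$M_0$ is nonsingular and $(I,M_0^{-1}M_1,\dots,M_0^{-1}M_k)$ has the column $\mathscr W$-property.*

(d) *Problem* (2) *has exactly one solution for every $q$ and all positive $d_1,\dots,d_{k-1}$.*

(e) *For some positive $d_1,\dots,d_{k-1}$, problem* (2) *has at most one solution for every $q$.*

*Proof.* The first two steps are the routine ones of [17].

(a) ⇔ (c): The matrix $M_0$ is itself a representative. When it is nonsingular, the representatives of the list in (c) are the matrices $M_0^{-1}R_\sigma$.

(a) ⇒ (b): In (4), the coefficients of the $\det R_\sigma$ are nonnegative and at least one is positive.

(b) ⇒ (d): We apply Lemma 2 to (5) and (7), with $N=n(k+1)$ unknowns. The components of (5) give $n$ lists of length one, and those of (7) give $nk$ lists of length two. To check (S), let $u=(u_0,\dots,u_k)$ be a vector for which no list has the required signs. This means that

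$$\sum_{j=0}^kM_ju_j=0,\qquad (u_j)_i\,(u_{j+1}+\dots+u_k)_i\ge0\quad(0\le j<k,\ 1\le i\le n).$$

Reading the inequalities from $j=k-1$ down to $j=0$, we see that the nonzero numbers among $(u_0)_i,\dots,(u_k)_i$ share one sign. Call it $w_i$, and put $(X_j)_{ii}=|(u_j)_i|$. If all these numbers vanish, put $w_i=0$ and $(X_j)_{ii}=1$ instead. This defines a system of weights with $u_j=X_jw$, so $(\sum_jM_jX_j)w=0$. By (b), $w=0$, and hence $u=0$.

(d) ⇒ (e) is immediate.

(e) ⇒ (a): Suppose that (a) fails, and fix any positive $d_1,\dots,d_{k-1}$. We construct two solutions of (5) and (6) with the same $q$.

The set $\{0,\dots,k\}^n$ has at least two points and is connected by unit steps. So there are $\sigma$ and $\tau=\sigma+e_p$ in it, with $e_p$ a unit coordinate vector, such that $\det R_\sigma\det R_\tau\le0$. The matrices $R_\sigma$ and $R_\tau$ agree outside column $p$, so the determinant is affine on the segment joining them. Hence there are $\lambda\in[0,1]$ and $w\ne0$ with

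$$\big(\lambda R_\tau+(1-\lambda)R_\sigma\big)w=0.$$

We may assume that $w_p\ge0$.

Say that $z=(z_0,\dots,z_k)$ has *type $l$ in coordinate $i$* if $(z_j)_i=(d_j)_i$ for $j<l$, $(z_j)_i=0$ for $j>l$, and the *free entry* $(z_l)_i$ lies in

$$(-\infty,0]\ \text{ if }l=0,\qquad[0,(d_l)_i]\ \text{ if }0<l<k,\qquad[0,\infty)\ \text{ if }l=k.$$

Each type satisfies (6) in that coordinate. Choose $z$ of type $\tau_i$ in every coordinate $i$, with the free entry interior to its interval for $i\ne p$ and equal to the left endpoint $0$ for $i=p$. In coordinate $p$, this $z$ also has type $\sigma_p$, with the free entry at the right endpoint.

Form $z'$ from $z$ by adding $\varepsilon\lambda w_i$ to $(z_{\tau_i})_i$ for every $i$. Form $z''$ from $z$ by subtracting $\varepsilon(1-\lambda)w_i$ from $(z_{\sigma_i})_i$ for every $i$. Since $w_p\ge0$, the free entries stay in their intervals for small $\varepsilon>0$, so $z'$ and $z''$ satisfy (6). Moreover,

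$$\sum_jM_j(z_j'-z_j'')=\varepsilon\big(\lambda R_\tau+(1-\lambda)R_\sigma\big)w=0,\qquad\sum_j(z_j'-z_j'')=\varepsilon w\ne0.$$

Thus $z'$ and $z''$ are distinct solutions for $q=-\sum_jM_jz_j'$. ■

The last step is an explicit case of the classical fact that an injective piecewise affine map is coherently oriented; see [11]. Conversions of (2) with $M_0=I$ into a standard LCP go back at least to Kaneko and Pang [9]. With the form (7), no variables have to be eliminated and no minors of a larger matrix have to be computed.

**THEOREM 5.** *These conditions on the list* (1) *are equivalent:*

(a) *The row $\mathscr W$-property holds.*

(b) *$\sum_jX_jM_j$ is nonsingular for every system of weights.*

(c) *$M_0$ is nonsingular and $(I,M_1M_0^{-1},\dots,M_kM_0^{-1})$ has the row $\mathscr W$-property.*

(d) *Problem* (3) *has exactly one solution for all $b_0,\dots,b_k$.*

(e) *Problem* (3) *has at most one solution for all $b_0,\dots,b_k$.*

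*Proof.* Theorem 4, applied to the transposes, shows that (a), (b), and (c) are equivalent. Clearly (d) implies (e).

(b) ⇒ (d): We apply Lemma 2 to $f_{ij}(x)=(M_jx+b_j)_i$. If (S) failed for some $u\ne0$, then for each $i$ the number $0$ would be a convex combination of $(M_0u)_i,\dots,(M_ku)_i$. Taking the coefficients as the entries $(X_j)_{ii}$ would give a system of weights with $(\sum_jX_jM_j)u=0$, contrary to (b).

(e) ⇒ (b): Suppose that $(\sum_jX_jM_j)u=0$ for a system of weights and some $u\ne0$. For each $i$, the numbers $(M_ju)_i$ then include a nonnegative one and a nonpositive one. Hence

$$\bigwedge_j(M_ju)^-=0=\bigwedge_j(M_ju)^+.$$

As in the familiar argument for **P**-matrices, take $b_j=(M_ju)^-$. Then $M_ju+b_j=(M_ju)^+$, so both $0$ and $u$ solve (3). ■

**REMARK 6.** Only field operations and comparisons have been used; the choice of a small $\varepsilon$ amounts to finitely many positive upper bounds. Lemma 2 and Theorems 4 and 5 therefore hold, with the same proofs, over every ordered field.

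## REFERENCES

1. M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider, and S. Weber, Two choices are enough for P-LCPs, USOs, and colorful tangents, in *ICALP 2024*, LIPIcs 297, Article 32; arXiv:2402.07683.
2. M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider, and S. Weber, Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements, in *SoCG 2026*, LIPIcs 367, Article 19; arXiv:2602.10795.
3. R. W. Cottle and G. B. Dantzig, A generalization of the linear complementarity problem, *J. Combin. Theory* 8:79–90 (1970).
4. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic, Boston, 1992.
5. B. Gärtner, W. D. Morris, Jr., and L. Rüst, Unique sink orientations of grids, *Algorithmica* 51:200–235 (2008).
6. M. S. Gowda and R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.* 15:779–795 (1994).
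7. G. J. Habetler and B. P. Szanc, Existence and uniqueness of solutions for the generalized linear complementarity problem, *J. Optim. Theory Appl.* 84:103–116 (1995).
8. I. Kaneko, A linear complementarity problem with an $n$ by $2n$ "P"-matrix, *Math. Programming Study* 7:120–141 (1978).
9. I. Kaneko and J.-S. Pang, Some $n$ by $dn$ linear complementarity problems, *Linear Algebra Appl.* 34:297–319 (1980).
10. C.-X. Li and S.-L. Wu, Max-min iterative methods and global error bounds for the extended horizontal linear complementarity problem, arXiv:2509.14491.
11. M. Radons, A note on surjectivity of piecewise affine mappings, arXiv:1707.08786.
12. J. Rohn, A short proof of finiteness of Murty's principal pivoting algorithm, *Math. Programming* 46:255–256 (1990).
13. H. Samelson, R. M. Thrall, and O. Wesler, A partition theorem for Euclidean $n$-space, *Proc. Amer. Math. Soc.* 9:805–807 (1958).
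14. W. Steiger and J. Zhao, Generalized ham-sandwich cuts, *Discrete Comput. Geom.* 44:535–545 (2010).
15. A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3:322–333 (1978).
16. T. Szabó and E. Welzl, Unique sink orientations of cubes, in *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 2001, pp. 547–555.
17. R. Sznajder and M. S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.* 223/224:695–715 (1995).
18. P. K. Yadav and K. Palpandi, Generalizations of $R_0$ and SSM properties; extended horizontal linear complementarity problem, arXiv:2301.01479.
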